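# The collapse of control energy in large temporal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switching between snapshots can make a network cheaper to control, but how many snapshots does a large network need? We study undirected diffusive dynamics on $N$ nodes with link weights in $[0,1]$, steered to the origin in time $T$ from one driver node. The worst-case energy is never below $N/2T$. For every connected network, we show that with $M$ snapshots the logarithm of the attainable overhead above this floor is $\mathcal N(MT)/M$, where $\mathcal N(x)$ is the largest $j$ for which the Laplacian eigenvalue $\lambda_j$ is at most $j/x$. This law holds up to powers of $\log N$, inside and outside $\mathcal N$, and an additive diameter term. The lower bound covers every snapshot sequence, for all but a vanishing fraction of overall coupling strengths. The upper bound is attained by random link weights with suitably chosen bursty durations, once $M$ exceeds the maximum degree by a factor of order $\log^2N$. On networks with small degrees and small diameter, the optimal energy therefore collapses abruptly at $MT\approx N$. For lattices of dimension at least two driven from a corner, we find the scaling exponents on both sides of this threshold. Above it, and from the diffusion time onward, the energy is within a constant factor of the floor.

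## I. Introduction

A few driver nodes can often control a whole network in principle [1], but the energy they must supply can be prohibitive [2]. In stable undirected static networks with a fixed number of drivers, it typically grows exponentially with the number of nodes [3,4]. Later work has refined the dependence on the control time [5] and, for lattices, on the distance to the target [6].

Li, Cornelius, Liu, Wang and Barabási found that temporal networks can be cheaper to control by many orders of magnitude [7]. They then studied how the energy scales when the snapshots are very short or very long, and identified a special role for the first and last snapshots [8]. Those laws hold the network size fixed. They leave open whether temporality removes the exponential cost of controlling a large network, and how much switching this takes.

There is a classical obstruction to overcome. Steering a static diffusion to rest with one input is tied to the Müntz sum $\sum_j1/\lambda_j$ of its relaxation times [9]. For the heat equation this sum diverges in two or more dimensions, and no finite set of points can then observe the state [10, Proposition 3.3].

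Here we show that $M$ snapshots effectively divide this obstruction by $M$. We prove lower and upper bounds for arbitrary networks in terms of one spectral function of the product $MT$. These locate a sharp transition in sparse small-world networks. We then treat lattices, where we reach the absolute energy floor up to a constant. Complete proofs are in the Supplementary Information (SI).

## II. Control Energy

Let $G$ be a connected undirected network with $N$ nodes, maximum degree $\Delta$ and diameter $D$. Write $\mathbf L(w)$ for its Laplacian with link weights $w$, and $0=\lambda_0<\lambda_1\le\dots\le\lambda_{N-1}$ for the eigenvalues when all weights equal one.

A temporal network on $G$ is a sequence of snapshots $\mathbf A_m=-\mathbf L(w_m)$, with weights in $[0,1]$ and durations $h_m$ summing to $T$. During snapshot $m$,

$$\dot{\mathbf x}(t)=\mathbf A_m\mathbf x(t)+\mathbf e_o\,u(t),\tag{1}$$

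where $o$ is a fixed driver node. As in Refs. [7,8], the controller knows the sequence.

Let $\Phi$ be the uncontrolled propagator over $[0,T]$ and $\mathbf W_{\rm eff}$ the effective Gramian. The least energy $\frac12\int_0^Tu^2\,dt$ that steers $\mathbf x_0$ to the origin is $\frac12\mathbf x_0^{\rm T}\Phi^{\rm T}\mathbf W_{\rm eff}^{-1}\Phi\mathbf x_0$ [7]. Let $\overline E$ be its maximum over unit vectors, with $\overline E=\infty$ if $\mathbf W_{\rm eff}$ is singular.

Only the input changes $\sum_ix_i$, so removing the uniform unit state requires $\int u=-\sqrt N$. Hence $\overline E\ge N/2T$. We measure energy by the *overhead*

$$\Omega=\frac{\overline E}{N/2T}\ge1.\tag{2}$$

Its infimum over all temporal networks on $G$ with at most $M$ snapshots and duration $T$ is denoted by $\Omega^*$.

Throughout, $T\ge1$, $\ell=\log N$, and $N$ exceeds a fixed constant. The letter $C$ denotes large constants. These are absolute, except that for lattices they may depend on the dimension and on a failure probability $\eta$.

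## III. Lower Bounds of the Optimal Control Energy

The relevant property of the spectrum is

$$\mathcal N(x)=\max\{\,j:\ 0\le j<N,\ \ x\lambda_j\le j\,\}.\tag{3}$$

This function is nonincreasing. It equals $N-1$ for $x\le(N-1)/2\Delta$, and it vanishes for $x>\mathcal K$, where

$$\mathcal K=\sum_{j\ge1}\frac1{\lambda_j}\le\frac{ND}2.\tag{4}$$

The inequality holds because $N\mathcal K$ is the sum of the effective resistances over all pairs of nodes [11].

**Theorem 1.** *Consider any temporal network on $G$ with at most $M$ snapshots, and any driver node.*

*(a) Multiply all link weights by a common gain $g\in[\frac12,1]$. For all $g$ outside a set of length at most $1/\ell$,*
$$\log\Omega\ge\frac{\mathcal N(CMT\ell^2)}{CM\ell}-2\ell .$$

*(b) If $k=\lfloor (N-1)/M\rfloor\ge16\Delta T$, then $\log\Omega\ge k-\ell$.*

*(c) In all cases, $\log\Omega\ge\min\{D/2,\ D^2/8\Delta T\}-2\ell$.*

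Part (a) has a simple reading. With energy $e^k$, one snapshot can act on about $k$ directions, so $M$ snapshots act on about $Mk$. The other directions must decay unaided by a factor $e^{-k}$, which fails if $\lambda_{Mk}T\ll k$. The exceptional gains allow for finely tuned cancellations in the product of snapshots. Parts (b) and (c) have no exceptions (see SI Sec. A).

## IV. The Scaling Behavior for Arbitrary Networks

Matching the lower bound requires no tuning of the link weights. A *schedule* is a deterministic list of durations, each marked as quiet or as part of a burst. In a quiet snapshot all weights equal one. In a burst snapshot they are drawn independently and uniformly from $[\frac12,1]$.

**Theorem 2.** *Let $M\ge C\Delta\ell^2$. There is a schedule of duration $T$ with at most $M$ snapshots such that, for each driver node and each gain $g\in[\frac12,1]$, with probability at least $1-1/N$,*
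$$\log\Omega\le C\ell^6\left[D+\frac{\mathcal N\big(MT/(C\ell^7)\big)}{M}\right].$$
*If also $MT\ge C\mathcal K\ell^7$ and $\lambda_1T\ge CD\ell^4$, then $\Omega\le5$ with the same probability.*

Theorems 1(a) and 2 give the law

$$\log\Omega\approx\mathcal N(MT)/M,\tag{5}$$

up to the logarithmic factors and the diameter term displayed there.

The schedule alternates bursts, which handle the slower modes, with quiet periods, which damp the faster ones. This alternation is the strategy of Lebeau and Robbiano [12], in the dual form developed by Miller [13]. The new ingredient is an estimate for one burst. Up to logarithms, $\kappa/k+\Delta$ random snapshots handle any given $\kappa$-dimensional subspace at cost $e^{k}$, provided $k\ge D$ (SI Secs. B–E).

Suppose now that $\Delta,D\le N^{o(1)}$, and set $M=\lfloor N^\alpha\rfloor$ and $T=N^\beta$ with $\alpha,\beta>0$. If $\alpha+\beta<1$, Theorems 1(b) and 2 give $\log\Omega^*=N^{1-\alpha+o(1)}$. If $\alpha+\beta>1$, Eq. (4) and Theorem 2 give $\log\Omega^*\le N^{o(1)}$. The exponent of $\log\Omega^*$ thus jumps from $\beta$ to zero as $MT$ passes $N$.

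For example, take a bounded-degree expander and $T=\sqrt N$. Every static choice of weights has overhead at least $e^{N-1}/N$. With $N^{0.49}$ snapshots the best overhead is $\exp(N^{0.51+o(1)})$. With $N^{0.51}$ snapshots it is at most $5$.

## V. The Scaling Behavior for Lattices

On the lattice $\{1,\dots,n\}^d$, where $N=n^d$, the diameter term in Theorem 2 is large. We improve it using *coherent* bursts. In each snapshot of such a burst, all links parallel to one axis share a weight, and the $d$ weights are independent and uniform in $[\frac12,1]$.

**Theorem 3.** *Let $d\ge2$ and $0<\eta<1$, and let the driver be a corner. Suppose $T\ge n$ and $M\ge C(1+N/T)\ell^{6d}$. There is a schedule of duration $T$, with coherent bursts and at most $M$ snapshots, such that with probability at least $1-\eta$,*
$$\log\Omega\le C\vartheta\log^{10}(2\vartheta),\qquad\vartheta=1+n^2/T .$$

In particular, the overhead is bounded when $T$ is at least a fixed fraction of the diffusion time $n^2$. On the square lattice with $T=N/100$, every static network needs energy exponential in $N$ by Theorem 1(b). With $O(\log^{12}N)$ snapshots, the energy is bounded independently of $N$.

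Table I collects the consequences of Theorems 1(b,c), 2 and 3.

**Table I.** Scaling of $\log\Omega^*$ for $M=\lfloor N^\alpha\rfloor$ and $T=N^\beta$, with $\alpha,\beta>0$. Powers of $N$ are exact up to $o(1)$ in the exponent. Lattices have fixed $d\ge2$ and a corner driver.

| Network | $\alpha+\beta<1$ | $\alpha+\beta>1$ |
|---|---|---|
| $\Delta,D\le N^{o(1)}$ | $N^{1-\alpha}$ | at most $N^{o(1)}$ |
| $\Delta,D,1/\lambda_1\le N^{o(1)}$ | $N^{1-\alpha}$ | at most $\log5$ |
| Lattice, $\beta\le1/d$ | $N^{\max\{1-\alpha,\,1/d\}}$ | $N^{1/d}$ |
| Lattice, $1/d<\beta<2/d$ | $N^{1-\alpha}$ | $N^{2/d-\beta}$ |
| Lattice, $\beta\ge2/d$ | $N^{1-\alpha}$ | $O(1)$ |

Unequal durations are essential in this random model.

**Proposition 4.** *Let $d\ge3$ and $T=n^2$, with a corner driver. Every schedule of quiet and coherent burst snapshots with equal durations has $\Omega\ge N^{1-2/d}/C$ with probability at least $1-\eta$, whatever the number of snapshots.*

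## VI. Discussion

For large diffusive networks, the temporal advantage is governed by the product of the number of snapshots and the control time. In sparse small-world networks, adding snapshots first reduces the logarithm of the energy in proportion to $1/M$. Once $MT$ exceeds $N$ by a logarithmic margin, each burst can pass what it leaves behind to the next, and that contribution disappears. This complements Ref. [8], where the first snapshot governs steering to the origin at fixed $N$ and long durations. When $N$ grows, the intervening snapshots become decisive.

Our results are asymptotic, and the constants in the proofs are large. The upper bounds use chosen durations, some very short, and a controller that knows the sequence in advance. We have not determined the exact width of the transition. We also leave open the correct replacement for the diameter term on general networks.

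# Supplementary Information

Let $\varphi$ solve $\dot\varphi=\mathbf A_m\varphi$ with the snapshots taken in reverse order, and call $y=\sqrt N\varphi_o$ its *output*. Then $\varphi(T)=\Phi^{\rm T}\varphi(0)$ and $\varphi(0)^{\rm T}\mathbf W_{\rm eff}\varphi(0)=\int_0^T\varphi_o^2\,dt$. Therefore

$$\Omega=T\sup_{\varphi(0)\ne0}\frac{\|\varphi(T)\|^2}{\|y\|^2},\tag{S1}$$

where $\|y\|$ is the $L^2$ norm in time. This expression does not depend on the unit of time.

From now on, all snapshots are listed in this reversed order. We repeatedly use that $\|\varphi(t)\|$ is nonincreasing, and that $\|\mathbf L(w)\|\le2\Delta\|w\|_\infty$ even for complex $w$.

## A. Lower bounds on the control energy

**Proof of Theorem 1(a).** Put $j=\mathcal N(CMT\ell^2)$. We may assume $j\ge1$, so that $T\le j/\lambda_j\le\mathcal K\le N^2$. Let $X$ be spanned by eigenvectors for $\lambda_1,\dots,\lambda_j$.

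*Many states decay slowly.* We make the gain complex, as in the interpolation proof of multivariate trace inequalities [14]. The propagator $\Psi(\zeta)$ of $\varphi$ at gain $\zeta$ is entire, and is a contraction for $\operatorname{Re}\zeta\ge0$. Let $f(\zeta)$ be the determinant of its compression to $X$. Then $|f|\le1$ on that half-plane and $f(0)=1$. Since $0\preceq\mathbf L(w_m)\preceq\mathbf L(1)$, we also have $0\le-f'(0)\le j\lambda_jT$.

Set $U=j\lambda_jT\ell$ and $B=\{g\in[\frac12,1]:|f(g)|\le e^{-U}\}$, and define

$$V(\zeta)=\int_B\log\left|\frac{\zeta+g}{\zeta-g}\right|dg .$$

On the closed half-plane, $V$ is continuous and vanishes on the imaginary axis and at infinity. It is harmonic off $B$ and at most $2$ on $B$. As $-\log|f|$ is nonnegative and superharmonic, the minimum principle gives $-\log|f|\ge UV/2$. For real $0<\zeta<\frac12$ we have $V(\zeta)\ge2\zeta|B|$. Letting $\zeta\to0$ gives $U|B|\le j\lambda_jT$, that is, $|B|\le1/\ell$.

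For $g\notin B$, the $j$ singular values of $\Psi(g)|_X$ are at most one and have product greater than $e^{-U}$. Hence there is a subspace $X'$ of dimension at least $j/2$ on which

$$\|\varphi(T)\|\ge e^{-2\lambda_jT\ell}\|\varphi(0)\|.$$

*One of them has a small output.* Let $\|\varphi(0)\|=1$. Within one snapshot, with time measured from its start, $\varphi_o(t)$ extends to an entire function bounded by one for $\operatorname{Re}t\ge0$. Cover the snapshot by $[0,t_0]$, where $t_0=1/6\Delta$, and by intervals $[2^it_0,2^{i+1}t_0]$. At most $C_1\ell$ intervals are needed.

Require the extension to vanish to order $k$ at $0$ and at the midpoint of each dyadic interval. Taylor's theorem on the first interval and Schwarz's lemma on the others give $|\varphi_o|\le3^{-k}$.

For $k=\lfloor j/(3C_1M\ell)\rfloor$, all snapshots together impose at most $j/3$ linear conditions. Some unit vector in $X'$ meets them, so

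$$\Omega\ge N^{-1}9^ke^{-4\lambda_jT\ell}.$$

If $C\ge12C_1$, the definition of $j$ gives $4\lambda_jT\ell\le k+1$. Thus $\log\Omega\ge k-1-\ell$, which proves (a).

**Proof of (b).** Since $kM<N$, there is a unit vector $\varphi(0)$ for which $\varphi_o$ vanishes to order $k$ at the start of every snapshot. Then

$$|\varphi_o|\le(2\Delta T)^k/k!\le(e/8)^k\le e^{-k},$$

while $\|\varphi(T)\|\ge e^{-2\Delta T}\ge e^{-k/8}$. Equation (S1) gives $\Omega\ge e^k/N$.

**Proof of (c).** We use Davies' exponential weights [15]. Choose a node $v$ at distance $r\ge D/2$ from $o$, and let $\varphi(0)=\mathbf e_v$. Conservation of the sum gives $\|\varphi(T)\|^2\ge1/N$.

Let $\mathbf Z=\operatorname{diag}(e^{\theta\operatorname{dist}(\cdot,v)})$ with $0<\theta\le1$. The symmetric part of $\mathbf Z\mathbf A_m\mathbf Z^{-1}$ differs from $\mathbf A_m\preceq0$ by a matrix of norm at most $\Delta(\cosh\theta-1)\le\Delta\theta^2$. Hence $|\varphi_o(t)|\le e^{-\theta r+\Delta\theta^2T}$. Taking $\theta=\min\{1,r/2\Delta T\}$ gives $\Omega\ge N^{-2}e^{\theta r}$. ∎

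## B. Interpolation and small values

Write $\|p\|_1$ for the sum of the absolute values of the coefficients of a polynomial.

**Lemma S1.** *(i) Prescribe $s$ Hermite interpolation conditions, as Taylor coefficients of modulus at most one, at points of $[0,1]$ separated by $\gamma\le1$. The interpolant of degree less than $s$ has $\|p\|_1\le(4/\gamma)^s$.*

*(ii) Let $F$ be real and smooth on $[0,1]$, with $|F^{(j)}|\le B$ for all $j\ge1$. Let $1\le q\le m$ and $0<\delta\le1$. Suppose $|F^{(i)}|\le\epsilon$ for $0\le i<q$ at $\lceil2m/q\rceil$ equally spaced points spanning $[0,\delta]$. Then*
$$\max_{j\le m}|F^{(j)}(0)|\le(8m/\delta)^{4m}\epsilon+\delta^mB .$$

*(iii) If $F$ is real and smooth on $[0,1]$ with $|F^{(j)}|\le B$ for all $j\ge0$, then for $m\ge1$ and $0<\delta\le1$,*
$$\max_{j<m}|F^{(j)}(0)|\le(8m/\delta)^{4m}\|F\|_{L^2(0,1)}+\delta^mB .$$

*Proof.* (i) By induction, divided differences of order $j$ are at most $(2/\gamma)^j$. The $j$th Newton basis polynomial has coefficient sum at most $2^j$. Sum over $j<s$.

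(ii) There are $s\in[2m,3m]$ conditions, at points separated by at least $\delta/2m$. By (i), their interpolant satisfies $|p^{(j)}(0)|\le m^m(8m/\delta)^{3m}\epsilon$. By Rolle's theorem, every derivative of $F-p$ of order below $s$ vanishes somewhere in $[0,\delta]$. Repeated integration gives $|(F-p)^{(j)}(0)|\le\delta^{s-j}B\le\delta^mB$.

(iii) Apply (ii) with $q=1$ to $\int_0^tF$. ∎

We use Cartan's estimate [16] in the following form. Suppose $F$ is holomorphic with $|F|\le1$ on $|\zeta|\le2e$, and $|F(0)|\ge e^{-U}$. Then for $0<\epsilon\le\frac12$, we have $|F|\ge\exp[-CU\log(1/\epsilon)]$ on $[0,1]$ outside a set of length at most $\epsilon$. We pass to many variables by restriction to lines, as in Ref. [17].

**Lemma S2.** *Let $f$ be entire on $\mathbb C^q$, with $|f(z)|\le1$ for $\|z\|_\infty\le12$, and $|f(z^*)|\ge e^{-U}$ for some $z^*\in[-1,1]^q$. Let $z$ be uniform on a coordinate cube $V\subset[0,1]^q$ of side $\delta$. For $0<\eta\le\frac12$, with probability at least $1-\eta$,*
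$$|f(z)|\ge\exp[-CU\log(8/\delta)\log(q/\eta)] .$$

*Proof.* Parametrize the segment from $z^*$ to the center of $V$ by $[0,1]$. The parameters above $1-\delta/4$ lie inside $V$. Since $1+4e<12$, Cartan's estimate applies. It gives an interior point $z'$ with $|f(z')|\ge\exp[-CU\log(8/\delta)]$.

Write $z=z'+\zeta(z''-z')$ with $z''\in\partial V$. Given $z''$, the variable $\zeta\in[0,1]$ has density $q\zeta^{q-1}\le q$. Apply Cartan's estimate on each such line with $\epsilon=\eta/q$. ∎

## C. A random burst is almost as good as a designed one

Let $H$ be a Euclidean space and $b\in H$. Let $w\mapsto A(w)$ be a linear map from $\mathbb R^r$ to operators on $H$, with $\|A(w)\|\le\|w\|_\infty$ also for complex $w$.

A family of $R$ *probes* consists of $R$ pairs $(s,v)$ of real vectors with $\|s\|_\infty\le1/4R$ and $\|v\|_\infty\le1$. Probes appear only in the proof and are never run on the network.

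**Lemma S3.** *Let $\dim H$, $\|b\|$, $r$, $4R$ and the integer $k\ge1$ all be at most $Z$. Suppose every subspace of dimension at most $\kappa$ has a family of $R$ probes such that, on that subspace,*

$$\|\varphi\|\le Z^{C_0k}\max_{(s,v)}\ \max_{0\le j<3k}\big|\langle b,A(v)^je^{A(s)}\varphi\rangle\big| .\tag{S2}$$

*Put $J=1+\lfloor\log_2Z\rfloor$. Run $4RJ$ snapshots $A(w_m)$ of equal length and total duration one, with the $w_m$ independent and uniform in $[\frac12,1]^r$, and let $y(t)=\langle b,\varphi(t)\rangle$. Fix a subspace $X$ of dimension at most $\kappa$. With probability at least $1-Z^{-2}$,*
$$\|\varphi(0)\|\le\exp(Ck\log^4Z)\,\|y\|\qquad\text{for all }\varphi(0)\in X,$$
*where $C$ depends only on $C_0$.*

*Proof.* For $z=(z_1,\dots,z_{4R})$, run each $A(z_m)$ for time $1/4R$. Let $O(z):H\to L^2(0,1)$ map the initial state to the output. It is entire in $z$, and its norm is at most $\Gamma=e^{12}Z$ when $\|z\|_\infty\le12$.

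*Step 1: a designed block.* Let $\dim Y\le\kappa$. Form $z^*$ by concatenating the quadruples $(4Rs,v,-v,-4Rs)$ over the probes of $Y$. Each quadruple returns the state to its initial value $\varphi$. The output during its second snapshot, rescaled to $[0,1]$, is

$$F(t)=\langle b,e^{tA(v)/4R}e^{A(s)}\varphi\rangle .$$

All derivatives of $F$ are bounded by $eZ\|\varphi\|$. The inner products in (S2) equal $(4R)^jF^{(j)}(0)$. Insert Lemma S1(iii), with $m=3k$ and $\delta=Z^{-C_0-3}$, into (S2). The remainder is at most $\|\varphi\|/2$, so

$$\|\varphi\|\le Z^{Ck}\|O(z^*)\varphi\|\qquad(\varphi\in Y).$$

*Step 2: a random block sees half of $Y$.* Let $j=\dim Y\ge1$, and let $\Pi$ be the orthogonal projection onto $O(z^*)Y$. Using real orthonormal bases, put

$$f(z)=\Gamma^{-j}\det\big(\Pi O(z)|_Y\big).$$

Then $|f|\le1$ for $\|z\|_\infty\le12$, and $|f(z^*)|\ge Z^{-Ckj}$.

After time is stretched by $J$, a block of $4R$ random snapshots corresponds to $z$ uniform on $[1/2J,1/J]^{4Rr}$. By Lemma S2, with probability at least $1-Z^{-3}$,

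$$|f(z)|\ge\sigma^{j/2},\qquad\sigma=\exp(-Ck\log^3Z).$$

The singular values of $\Gamma^{-1}O(z)|_Y$ are at most one and have product at least $|f(z)|$. So at most $j/2$ of them are below $\sigma$.

*Step 3: repeat $J$ times.* Let $\Psi_i$ be the propagator through the first $i$ blocks, so that $\|\Psi_i^{\pm1}\|\le e$. Let $O_i=O(z^{(i)})\Psi_{i-1}$ be the output map of block $i$, and put $X_0=X$.

Conditionally on the earlier blocks, apply Step 2 to $Y=\Psi_{i-1}X_{i-1}$. Let $X_i$ be the preimage under $\Psi_{i-1}$ of the span of the singular vectors with values below $\sigma$. Then $\dim X_i\le\frac12\dim X_{i-1}$, and

$$\operatorname{dist}(\varphi,X_i)\le\frac e{\Gamma\sigma}\|O_i\varphi\|\qquad(\varphi\in X_{i-1}).$$

For any $\varphi\in X$, apply this to its projection on $X_{i-1}$ and use $\|O_i\|\le e\Gamma$. This gives

$$\operatorname{dist}(\varphi,X_i)\le\frac9\sigma\big[\operatorname{dist}(\varphi,X_{i-1})+\|O_i\varphi\|\big].$$

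Since $2^J>Z$, we have $X_J=\{0\}$. Also $\|O_i\varphi\|\le\sqrt J\|y\|$. Hence $\|\varphi\|\le J^{3/2}(9/\sigma)^J\|y\|$. The total failure probability is at most $JZ^{-3}\le Z^{-2}$. ∎

## D. One burst on an arbitrary network

**Lemma S4.** *Fix a driver, a gain $g\in[\frac12,1]$, a subspace $X\subset\mathbb R^N$ of dimension $\kappa$, and an integer $k$ with $D\le k\le N$. A burst of total duration $1/2N$, with a number of equal snapshots that is at most $C(\kappa/k+\Delta)\ell$ and depends only on $\kappa,k,\Delta,N$, satisfies with probability at least $1-N^{-4}$*
$$\|\varphi\|\le\exp(Ck\ell^4)\,\|y\|\quad\text{for every starting state }\varphi\in X .$$

*Proof.* We apply Lemma S3 with

$$H=\mathbb R^N,\quad b=\sqrt N\mathbf e_o,\quad A(w)=-\frac{g\,\mathbf L(w)}{2N},\quad Z=N^2,\quad R=\lfloor\kappa/k\rfloor+\Delta .$$

We must verify (S2) on an arbitrary subspace $Y$ of dimension at most $\kappa$. All probes will have $s=0$.

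*Choosing links.* Take a breadth-first spanning tree rooted at $o$. Consider the $N$ functionals given by $\varphi_o$ and by the differences $\partial_e\varphi$ across the tree links. The norm of $\varphi$ is at most $N^{3/2}$ times the largest of their moduli.

Choose $\dim Y$ of these functionals whose determinant on $Y$ has the largest modulus. By Cramer's rule, each of the others is, on $Y$, a combination of the chosen ones with coefficients in $[-1,1]$. Thus

$$\|\varphi\|\le N^3\max\Big\{|\varphi_o|,\ \max_{e\text{ chosen}}|\partial_e\varphi|\Big\}\qquad(\varphi\in Y).\tag{S3}$$

A tree has a proper edge coloring with $\Delta$ colors. So the chosen links split into at most $R$ matchings of at most $k$ links each. We build one probe for each matching and pad with zero probes. Any probe gives $\varphi_o$ through the term $j=0$.

*The probe of a matching.* Give the matched links weights $v_f\in[\frac34,1]$ separated by $1/4N$. Give the other tree links weight $\epsilon=N^{-20}$, and all remaining links weight zero.

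Write $\mathbf L(v)=\mathbf L_0+\mathbf L_1$, where $\mathbf L_0$ comes from the matching and $\|\mathbf L_1\|\le2N\epsilon$. The nonzero eigenvalues of $\mathbf L_0$ are the numbers $2v_f$. They are separated by $1/2N$ and have eigenvectors $\partial_f/\sqrt2$. Hence $\mathbf L(v)$ has unit eigenvectors $\psi_f$ with eigenvalues $\theta_f$ such that

$$|\theta_f-2v_f|\le2N\epsilon,\qquad\|\psi_f-\partial_f/\sqrt2\|\le CN^2\epsilon .$$

All its other eigenvalues lie in $[0,2N\epsilon]$.

*Each $\psi_f$ is visible at the driver.* Let $u_0,u_1,\dots,u_t=o$ be the tree path from the nearer endpoint of $f$. Then $t\le D$ and $|\psi_f(u_0)|\ge\frac12$.

Let $S$ be the component of $u_i$ after deleting the link $u_{i-1}u_i$. It contains neither endpoint of $f$. The principal submatrix $(\mathbf L_0)_S$ has diagonal blocks of the forms

$$(0),\qquad(v_e),\qquad v_e\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad e\ne f .$$

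Its resolvent at $\theta=2v_f$ has norm at most $2N$. The diagonal entries of this resolvent have the forms

$$\frac1\theta,\qquad\frac1{\theta-v_e},\qquad\frac{\theta-v_e}{\theta(\theta-2v_e)},$$

each of modulus at least $\frac12$. The resolvent $(\theta_f-\mathbf L(v)_S)^{-1}$ therefore exists and differs from it by $O(N^3\epsilon)$, so its diagonal entries have modulus at least $\frac14$.

Restricting the eigenvalue equation to $S$ gives

$$\psi_f(u_i)=-v_{u_{i-1}u_i}\big[(\theta_f-\mathbf L(v)_S)^{-1}\big]_{u_iu_i}\,\psi_f(u_{i-1}).$$

Consequently $|\psi_f(o)|\ge\frac12(\epsilon/4)^D\ge N^{-22k}$.

*Reading $\partial_f\varphi$.* Let $p(x)=x^{2k}\prod_{e\ne f}(x-\theta_e)$, with the product over the matching. Its degree is below $3k$, and $\|p\|_1\le4^k$. Moreover $|p(\theta_f)|\ge(4N)^{-k}$, while $|p|\le N^{-37k}$ on $[0,2N\epsilon]$. Therefore

$$\big|[p(\mathbf L(v))\varphi]_o-p(\theta_f)\psi_f(o)\langle\psi_f,\varphi\rangle\big|\le N^{-37k}\|\varphi\|,$$

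and $|p(\theta_f)\psi_f(o)|\ge N^{-24k}$. It follows that

$$|\partial_f\varphi|\le N^{Ck}\max_{j<3k}|\langle b,A(v)^j\varphi\rangle|+N^{-12}\|\varphi\| .$$

Substituting in (S3) and absorbing the last term proves (S2). Converting to physical time changes $\|y\|$ only by a factor $\sqrt{2N}$. ∎

## E. Control energy for an arbitrary network

We now prove Theorem 2. Let $k_0\in[D,N]$ be an integer to be chosen. Put $k_i=\min\{2^ik_0,N\}$, and let $I$ be the first index with $k_I=N$. Thus $I+1\le3\ell$. Define

$$S_i=C_1k_i\ell^4,\qquad\tau=\frac T{4(I+1)},\qquad\Lambda_i=\frac{2(S_{i+1}+1)}\tau\le\frac{C_2k_i\ell^5}T .$$

For $i<I$, let $X_i$ be spanned by the eigenvectors of $\mathbf L(1)$ with eigenvalue at most $\Lambda_i$. Put $X_I=\mathbb R^N$.

*The schedule.* Run stages $I,I-1,\dots,0$. Stage $i$ is a quiet snapshot of length $\tau$, followed by the burst of Lemma S4 for $(X_i,k_i)$. The stages end by time $T/2$, and one quiet snapshot fills the remaining time. With probability at least $1-1/N$, all bursts satisfy their estimates.

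*The number of snapshots.* For $M'\ge1$, choose

$$x=\frac{M'T}{C_2\ell^5},\qquad k_0=\max\{D,\lceil\mathcal N(x)/M'\rceil\}.$$

Let $i<I$ and $j=\dim X_i-1$. If $j>M'k_i$, then $x\lambda_j\le x\Lambda_i\le M'k_i<j$. This forces $j\le\mathcal N(x)\le M'k_0$, a contradiction. Hence $\dim X_i\le M'k_i+1$, which also holds for $i=I$.

The schedule thus has at most $C_3(M'+\Delta)\ell^2$ snapshots. Taking $M'=M/(2C_3\ell^2)\ge\Delta$ makes this at most $M$, and gives

$$S_0\le CD\ell^4+C\ell^6\,\mathcal N\big(MT/(C\ell^7)\big)/M.\tag{S4}$$

*The cascade.* Let $\varphi^{(i)}$ be the state at the end of stage $i$. For $i<I$, the quiet snapshot reduces the component orthogonal to $X_i$ to norm at most $e^{-S_{i+1}-1}\|\varphi^{(i+1)}\|$. The output of this component during the burst has norm at most $\sqrt N$ times that. Apply Lemma S4 to the component in $X_i$. If $C_1$ is large enough, we obtain

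$$\|\varphi^{(I)}\|\le e^{S_I}\|y\|,\qquad\|\varphi^{(i)}\|\le e^{S_i}\Big(\|y\|+e^{-S_{i+1}-1}\|\varphi^{(i+1)}\|\Big).\tag{S5}$$

Since $1+2/e<2$, downward induction gives

$$\|\varphi^{(0)}\|\le2e^{S_0}\|y\|.\tag{S6}$$

*The last snapshot.* Let $\bar\varphi=\langle\mathbf 1,\varphi\rangle/\sqrt N$, which is conserved. For $t\ge3T/4$, the nonuniform part of $\varphi(t)$ has norm at most $\rho=2e^{S_0-\lambda_1T/8}\|y\|$. So $|y(t)-\bar\varphi|\le\sqrt N\rho$ there, and integration gives $|\bar\varphi|\le2\|y\|/\sqrt T+\sqrt N\rho$.

As $\|\varphi(T)\|\le|\bar\varphi|+\rho$, Eq. (S1) yields

$$\sqrt\Omega\le2+4\sqrt{NT}\,e^{S_0-\lambda_1T/8}\le2+CN^2e^{S_0-\lambda_1T/16}.$$

The last step uses $1/\lambda_1\le\mathcal K\le N^2$. With (S4), this proves the first claim.

If $MT\ge C\mathcal K\ell^7$, then $\mathcal N(x)=0$ and $S_0=C_1D\ell^4$. If also $\lambda_1T\ge CD\ell^4$, the same inequality gives $\Omega\le5$. ∎

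## F. One burst on a lattice

Measure time in units of $n^2$, and take $o=(1,\dots,1)$. Coherent snapshots share the orthonormal cosine basis $\psi_\xi$, with $\xi\in\{0,\dots,n-1\}^d$. With axis weights $w$, the mode $\psi_\xi$ decays at rate $\sum_iw_i\mu(\xi_i)$, where

$$\mu(x)=4n^2\sin^2(\pi x/2n).$$

On this index range, $4x^2\le\mu(x)\le10x^2$, and

$$\mu(x+1)-\mu(x)=4n^2\sin\frac\pi{2n}\,\sin\frac{\pi(2x+1)}{2n}\ge4.$$

The output is $y=\sum_\xi b_\xi\varphi_\xi$, where $b_\xi=\prod_{i:\,\xi_i\ne0}\sqrt2\cos(\pi\xi_i/2n)\le2^{d/2}$.

Let $H_L$ be spanned by the modes with all $\xi_i<L$. We allow $L\ge n$, in which case $H_L=\mathbb R^N$. Since $\cos(\pi x/2n)\ge1-x/n\ge1/(x+1)$, these modes have $b_\xi\ge L^{-d}$.

**Lemma S5.** *Let $L$ and $k$ be integers, with $L$ larger than a constant depending on $d$ and $L\le k\le L^d$. A coherent burst of at most $C(L^d/k)\log L$ snapshots and total duration $1/(10dL^2)$ satisfies, with probability at least $1-1/L$,*
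$$\|\varphi\|\le\exp(Ck\log^4L)\,\|y\|\quad\text{for every starting state }\varphi\in H_L .$$
*Here $C$ depends only on $d$.*

*Proof.* Put $\nu(x)=\mu(x)/(10dL^2)$. For $x<\min\{L,n\}$, these values lie in $[0,1/d]$ and are separated by $\gamma=2/(5dL^2)$. Write $\nu_\xi=(\nu(\xi_1),\dots,\nu(\xi_d))$.

We apply Lemma S3 on $H=H_L$, with $A(w)\psi_\xi=-(w\cdot\nu_\xi)\psi_\xi$, $b=(b_\xi)$ and $Z=L^{d+1}$. It suffices to find $R\le CL^d/k$ probes satisfying (S2) on all of $H_L$.

*One variable.* Let $F(s)=\sum_xc_xe^{-s\nu(x)}$. Lagrange interpolation and Lemma S1(i) give

$$\max_x|c_x|\le(4/\gamma)^L\max_{j<L}|F^{(j)}(0)|.$$

Apply Lemma S1(ii) with $m=L$, $B=L\max|c_x|$ and $\delta=L^{-C}$, and absorb the remainder. For $1\le q\le L$ this gives

$$\max_x|c_x|\le L^{CL}\max_{s\in\Sigma_q}\ \max_{i<q}|F^{(i)}(s)|,\tag{S7}$$

where $\Sigma_q\subset[0,\delta]$ has $\lceil2L/q\rceil$ points. We may also require $\delta\le1/Z$.

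*The probes.* Choose $a\in\{1,\dots,d-1\}$ with $L^a\le k\le L^{a+1}$, and put $q=\lfloor k/L^a\rfloor$. Let $s$ range over

$$\{0\}^a\times\Sigma_q\times\Sigma_1^{\,d-a-1}.$$

This set has $R\le CL^d/k$ points, each with $\|s\|_\infty\le1/Z\le1/4R$. All probes use the direction

$$v=\big(\gamma/4,\ (\gamma/4)^2,\ \dots,\ (\gamma/4)^a,\ \epsilon,\ 0,\dots,0\big),$$

with $0<\epsilon<1$ chosen below.

Write $\xi=(\xi',\xi'')$, where $\xi'$ consists of the first $a$ coordinates. Then

$$v\cdot\nu_\xi=\omega(\xi')+\epsilon\,\nu(\xi_{a+1}),\qquad\omega(\xi')=\sum_{i\le a}(\gamma/4)^i\nu(\xi_i).$$

Comparing the first coordinate at which two indices differ shows that the values $\omega(\xi')\in[0,1]$ are separated by $(\gamma/4)^d$. There are at most $L^a$ of them.

*Reading the coefficients.* Put $F_{\xi'}(s)=\sum_{\xi''}b_\xi\varphi_\xi e^{-s\cdot\nu_\xi}$, and fix $\xi'$ and $i<q$. By Lemma S1(i), there is a polynomial $p$ of degree below $2qL^a\le2k$, with $\|p\|_1\le L^{Ck}$, such that:

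- $p(x)-(x-\omega(\xi'))^i$ vanishes to order $2q$ at $\omega(\xi')$;
- $p$ vanishes to order $2q$ at every other value of $\omega$.

At each of these points, the Taylor coefficients of $p$ have absolute sum at most $2^{2k}\|p\|_1$. Therefore

$$\big|\langle b,p(-A(v))e^{A(s)}\varphi\rangle-\epsilon^i(-\partial_{a+1})^iF_{\xi'}(s)\big|\le L^{Ck}\epsilon^{2q}\|\varphi\| .$$

Let $Q$ denote the double maximum in (S2). It follows that

$$|\partial_{a+1}^iF_{\xi'}(s)|\le L^{Ck}\big(\epsilon^{-q}Q+\epsilon^q\|\varphi\|\big).$$

Apply (S7) in the variable $s_{a+1}$, and then with $q=1$ in each later variable. Since $b_\xi\ge L^{-d}$ and $L\le k$, we obtain

$$\|\varphi\|\le L^{C'k}\big(\epsilon^{-q}Q+\epsilon^q\|\varphi\|\big),$$

with $C'$ independent of $\epsilon$. Choosing $\epsilon^q=\frac12L^{-C'k}$ proves (S2). The change of time unit affects $\|y\|$ only by a factor $\sqrt{10d}\,L$. ∎

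## G. Control energy for lattices

**Proof of Theorem 3.** The horizon is now $\mathcal T=T/n^2\ge1/n$. Suppose a quiet snapshot of length $\tau$ starts from the state $\varphi$. By the Cauchy–Schwarz inequality, at its end the modes outside $H_L$ satisfy

$$\sum_{\psi_\xi\notin H_L}|\varphi_\xi(\tau)|\le\|\varphi\|\Big(\sum_{|\xi|\ge L}e^{-8|\xi|^2\tau}\Big)^{1/2}\le(1+\tau^{-1/2})^{d/2}e^{-L^2\tau}\|\varphi\| .\tag{S8}$$

The bound persists afterwards, because every $|\varphi_\xi|$ is nonincreasing.

*The scales.* Fix a large integer $L_*\ge\max\{e^6,2/\eta\}$. Let $L_0$ be the least integer at least $L_*$ with $\mathcal TL_0\ge\log^6L_0$. Then $L_0\le C\vartheta\log^6(2\vartheta)$. For $i\ge0$, define

$$L_i=2^iL_0,\qquad k_i=\min\left\{L_i^d,\left\lfloor\frac{\mathcal TL_i^2}{\log^6L_i}\right\rfloor\right\},$$

$$S_i=C_1k_i\log^4L_i,\qquad\tau_i=\frac{S_{i+1}+1}{L_i^2}.$$

Since $L/\log^6L$ increases for $L\ge e^6$, we have $L_i\le k_i\le L_i^d$.

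Let $I$ be the first index with $L_I\ge n$, and run stages $I,\dots,0$. Stage $i$ is a quiet snapshot of length $\tau_i$, followed by the burst of Lemma S5 for $(L_i,k_i)$. The total failure probability is at most $\sum_i1/L_i\le\eta$.

Because $\tau_i\ge L_i^{-2}$, the prefactor in (S8) is at most $(2L_i)^{d/2}$. Split the state into its components inside and outside $H_{L_i}$. Lemma S5 and (S8) then give (S5), and hence (S6), for a constant $C_1$ depending only on $d$.

*Time and number of snapshots.* Each burst is shorter than its quiet snapshot. The stages therefore last at most

$$2\sum_i\tau_i\le C\mathcal T\sum_{i\ge1}\frac1{\log^2L_i}\le\frac{C\mathcal T}{\log L_0},$$

with $C$ depending only on $d$. This is at most $\mathcal T/2$ if $L_*$ is large. One quiet snapshot fills the remaining time.

Since $L_I\le\max\{2n,L_0\}\le Cn\ell^6$ and $n^{d-2}/\mathcal T=N/T$, the number of snapshots is at most

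$$C\sum_{i\le I}\left(1+\frac{L_i^{d-2}\log^6L_i}{\mathcal T}\right)\log L_i\le C(1+N/T)\,\ell^{6d}.$$

*The energy.* If $L_0=L_*$, then $k_0\le L_*^d$. Otherwise the minimality of $L_0$ gives $k_0\le2L_0$. In both cases $S_0\le C\vartheta\log^{10}(2\vartheta)$.

For $\mathcal T\le1$, Eqs. (S1) and (S6) give $\Omega\le4e^{2S_0}$, as required.

For $\mathcal T>1$ we have $S_0\le C$. By (S6) and (S8) with $L=1$,

$$\sum_{\xi\ne0}|\varphi_\xi(t)|\le Ce^{-\mathcal T/4}\|y\|\qquad(t\ge3\mathcal T/4).$$

The uniform mode is constant and has $b_0=1$. Estimating it from the last quarter of the output, as in Sec. E, gives

$$\sqrt\Omega\le2+C\sqrt{\mathcal T}\,e^{-\mathcal T/4}\le C.\qquad∎$$

**Proof of Proposition 4.** Here $\mathcal T=1$, and each of the $M$ snapshots lasts $1/M$. Take

$$\varphi(0)=\psi_{(1,0,\dots,0)}-\psi_{(0,1,0,\dots,0)},$$

and let $s_i(t)$ be the integral of the weight of axis $i$ over $[0,t]$. Then $\|\varphi(1)\|\ge e^{-10}$ and $|y(t)|\le C|s_1(t)-s_2(t)|$.

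The difference $s_1-s_2$ is a sum of at most $M$ independent centered terms, each of modulus at most $1/M$. So $\mathbb E\|y\|^2\le C/M$. By Markov's inequality, $\Omega\ge M/C$ with probability at least $1-\eta$.

This proves the claim when $M\ge n^{d-2}/(100d)$. For smaller $M$, Theorem 1(b) applies and gives $\Omega\ge e^{n^2}/N$, which is stronger. ∎
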